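\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\Pr{{\mathbb{P}}}
\def\H{{\mathcal{H}}}
\def\D{{\mathcal{D}}}
\def\F{{\mathcal{F}}}
\def\G{{\mathcal{G}}}
\def\J{{\mathcal{J}}}
\def\ii{{\mathrm{i}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newenvironment{keywords}{\begin{center}\begin{small}\textbf{Index Terms.}}{\end{small}\end{center}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On Critical Mixing Rates for Convergence in Variation and in Entropy of Normalized Sums with Bounded Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
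\maketitle

\begin{abstract}
We study how much independence is needed for weak convergence of the normalized sums of a stationary source in $\R^k$ to imply convergence of their entropies. Suppose that the norming constants tend to infinity, that the weak limit is nondegenerate, that the normalized sums have bounded moments of some order $p>0$, and that the strong mixing coefficients are $O((\log n)^{-\kappa})$. If some block sum has a density given the rest of the source, convergence in variation is shown to hold for $\kappa>\frac12+\frac{k}{2p}$. If that block sum also has finite conditional entropy, the differential entropies converge for $\kappa>1+\frac{k}{2p}$. When moments of all orders are bounded, the resulting exponents $\frac12$ and $1$ are exact. We construct real sources with normal limits, satisfying all the other hypotheses, for which convergence in variation fails at $\kappa=\frac12$ and entropy convergence fails at $\kappa=1$. The positive results are also proved for lattice sources under an aperiodicity condition.
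\end{abstract}

\begin{keywords}
Shannon entropy, entropic central limit theorem, strong mixing, convergence in variation, stable laws, Kullback-Leibler discriminant
\end{keywords}

\newpage
\section{Introduction}\label{intro}

Limit theorems usually deliver weak convergence, and weak convergence does not control entropy. Piera and Parada \cite{PP} exhibit densities that converge weakly while their entropies diverge, and they argue that a convergence theorem for entropy should draw on the structure of the particular sequence under study. Under boundedness conditions on the densities, they show that weak convergence together with entropy convergence is equivalent to convergence in variation, and to convergence of the Kullback-Leibler discriminant. Other criteria are given in \cite{GH,God}. All of these ask for control of the densities along the whole sequence, which is seldom available.

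For normalized sums of independent, identically distributed variables, structure does replace such control. As soon as one sum is smooth enough, weak convergence improves to convergence in variation (Prokhorov \cite{Pro}) and to convergence of entropy (Barron \cite{Bar}, following Linnik \cite{Lin}). Bobkov, Chistyakov and G\"otze \cite{BCG} treat stable limits, Gavalakis and Kontoyiannis \cite{GK} lattice variables, and Ye, Yao, Yuan and Wang \cite{YYYW} independent side information.

Less is known for sources with memory. Information-theoretic methods were applied to them by Carlen and Soffer \cite{CS} and by Takano \cite{Tak}. The work closest to ours is that of Johnson \cite{Joh}, who considers Rosenblatt's strong mixing condition at a polynomial rate. His entropic central limit theorem, \cite[Theorem 1.5]{Joh}, assumes an integrable bound on the Fisher informations of the perturbed sums that is uniform in their length, so it is again a hypothesis on the whole sequence. Local limit theorems are available when transfer operators can be used, as in \cite{ADSZ}. For general stationary sequences, Berbee \cite{Ber} and Berbee and den Hollander \cite{BdH} study the loss of memory of the sums in variation.

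The purpose of this paper is to find the mixing rates at which the theorems of Prokhorov and Barron cease to hold. We assume that the normalized sums converge weakly to a nondegenerate law on $\R^k$, with norming constants tending to infinity and with bounded $p$th moments. We also assume that a single block sum has a density given the rest of the source and, for the entropy statements, finite conditional entropy. No Markov or Gibbs structure is required. If the strong mixing coefficients are $O((\log n)^{-\kappa})$, we prove
\begin{align*}
&\text{convergence in variation for }\kappa>\tfrac12+\tfrac{k}{2p}&&\text{(Theorem \ref{thmV})},\\
&\text{convergence of entropy for }\kappa>1+\tfrac{k}{2p}&&\text{(Theorem \ref{thmH})}.
\end{align*}
In particular, for real sources the uniform hypothesis of \cite{Joh} can be replaced by finiteness of one conditional entropy.

When all moments are bounded, the two exponents are $\frac12$ and $1$, and neither can be lowered (Theorems \ref{exV} and \ref{exH}). Thus strong mixing alone does not improve a central limit theorem to convergence in variation, even for smooth sources. Moreover, the two modes of convergence, which coincide in the bounded setting of \cite{PP}, have different critical rates.

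The exponents can be explained as follows. Between the size of one summand and the size of the sum there are about $\log n$ dyadic scales. At each of them, the law of the sum can oscillate by roughly the mixing coefficient. In the worst case these oscillations add linearly in entropy, but only in quadratic mean in variation. To prove the latter, we use stationarity to move each scale to its own window of summation, so that all scales are predicted from the same past. Grothendieck's inequality then controls them simultaneously, and a Calder\'on-Zygmund estimate reassembles them. The matching counterexample is modeled on Riesz products \cite[Chapter V]{Zyg}.

The paper is organized as follows. Section \ref{prelim} contains definitions and three lemmas. Section \ref{variation} treats convergence in variation and Section \ref{entropy} treats differential entropy, each beginning with its counterexample. Section \ref{discrete} covers lattice sources, and Section \ref{conclusion} discusses the scope of the results.

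\section{Preliminary Elements}\label{prelim}

\subsection{Definitions}

Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive constants that may change from line to line. We write $\|\cdot\|_V$ for the total variation norm of a signed measure, which is the $L^1$ norm of its density when it has one. A law and its density share one symbol. The standard normal law is $\gamma$, weak convergence is $\Rightarrow$, and $\hat\nu(t)\doteq\int e^{\ii t\cdot x}\nu(dx)$.

A \emph{source} is a strictly stationary sequence $\{X_t\}_{t\in\Z}$ in $\R^k$. We set
\[
S(a,b]\doteq\sum_{a<t\le b}X_t,\qquad S_n\doteq S(0,n],\qquad \F_0\doteq\sigma(X_t:t\le0),
\]
and denote the law of $S_n$ by $P_n$. The \emph{strong mixing coefficient} is
\[
\alpha(g)\doteq\sup\big\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:A\in\F_0,\ B\in\sigma(X_t:t>g)\big\}.
\]
The maximal correlation $\rho(g)$ between the same two $\sigma$-fields satisfies $\alpha(g)\le\rho(g)$.

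\begin{definition}
Let $\kappa,p>0$. A source is $(\kappa,p)$-\emph{regular} if $\alpha(g)=O((\log g)^{-\kappa})$ and there are $a_n\in\R^k$ and $0<b_n\to\infty$ such that the laws $\mu_n$ of $Z_n\doteq(S_n-a_n)/b_n$ satisfy
\[
\mu_n\Rightarrow\mu,\qquad \sup_n\E|Z_n|^p<\infty,
\]
where $\mu$ is nondegenerate, i.e., not concentrated on an affine hyperplane.
\end{definition}

In the proofs of the positive results we change finitely many $b_n$ so that $b_n\ge4$ for all $n$.

\begin{definition}
Let $\xi_m$ be the conditional law of $S_m$ given $\{X_t:t\notin[1,m]\}$. The source is \emph{locally smooth} if, for some $m$, $\xi_m$ almost surely has a density.
\end{definition}

For $n\ge m$ the law $P_n$ is a mixture of translates of $\xi_m$. Hence it has a density when $\xi_m$ does.

\subsection{Convergence of normalized sums}

Throughout this subsection the source is $(\kappa,p)$-regular.

\begin{lemma}\label{hilbert}
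Let $\ell\ge2$. Let $G_1,\dots,G_J$ map $\R^k$ into the unit ball of a separable Hilbert space, with Lipschitz constants at most $1/\ell$. Then, for all $m_1,\dots,m_J\ge1$,
\[
\E\Big(\sum_{j=1}^J\big\|\E[G_j(S_{m_j})|\F_0]-\E G_j(S_{m_j})\big\|^2\Big)^{1/2}\le C\sqrt J\,(\log\ell)^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $p'\doteq\min(p,1)$ and $g\doteq\lceil\ell^{p'/4}\rceil$. In the direct sum of $J$ copies of the space, consider $V\doteq(G_j(S_{m_j}))_j$ and $V'\doteq(G_j(S(g,g+m_j]))_j$. The two arguments of $G_j$ differ by $S(0,g]-S(m_j,m_j+g]$, and
\[
\Pr(|S_g|>\sqrt\ell)\le g\,\E|X_1|^{p'}\ell^{-p'/2}\le C\ell^{-p'/4}.
\]
Therefore $\E\|V-V'\|\le C\sqrt J\ell^{-c}$.

Next, $\E\|\E[V'|\F_0]-\E V'\|$ equals $\E\langle U,V'\rangle-\langle\E U,\E V'\rangle$ for some $\F_0$-measurable $U$ with $\|U\|\le1$. We bound this by $C\sqrt J\alpha(g)$, a covariance inequality that goes back to \cite{DP}. By approximation we may take $U$ and $V'$ constant on the cells of finite partitions $\{A_a\}$ and $\{B_b\}$. The bilinear form with matrix $\Pr(A_a\cap B_b)-\Pr(A_a)\Pr(B_b)$ is at most $4\alpha(g)$ on scalars of modulus at most one. By Grothendieck's inequality it is at most $C\alpha(g)$ on vectors of norm at most one. Since $\|V'\|\le\sqrt J$, the lemma follows.
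\end{proof}

Taking $J=1$ and $G_1(x)=e^{\ii t\cdot x}$ gives, for all $m,m'$,
\begin{equation}\label{mult}
|\hat P_{m+m'}(t)-\hat P_m(t)\hat P_{m'}(t)|\le C(\log(1/|t|))^{-\kappa},\qquad 0<|t|\le\tfrac12.
\end{equation}

\begin{lemma}\label{fourier}
The ratios $b_{n+1}/b_n$ and $b_{2n}/b_n$ are bounded, $\mu$ has a bounded continuous density, and
\[
|\hat\mu_n(s)|\le C\exp(-c|s|^c)+C(\log b_n)^{-\kappa},\qquad |s|\le\sqrt{b_n}.
\]
\end{lemma}

\begin{proof}
We begin as in the proof that such limits are stable \cite[Chapter 18]{IL}. We have $|\hat P_{n+1}(s/b_n)|\to|\hat\mu(s)|$ and, by (\ref{mult}), $|\hat P_{2n}(s/b_n)|\to|\hat\mu(s)|^2$. Convergence of types, applied to the symmetrized laws, gives $b_{n+1}/b_n\to1$ and $b_{2n}/b_n\to\beta\in(0,\infty)$, with $|\hat\mu(\beta s)|=|\hat\mu(s)|^2$. Since $\mu$ is nondegenerate, $0<|\hat\mu|<1$ on a punctured neighborhood of the origin. This forces $\beta>1$ and then $|\hat\mu(s)|\le C\exp(-c|s|^c)$. Hence $\mu$ has a bounded continuous density.

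Choose $D$ with $|\hat\mu(s)|\le\frac14$ for $|s|\ge D$, and $B\ge2$ with $b_m\le Bb_{\lfloor m/2\rfloor}$ for $m\ge2$. We may assume that $n$ is large and $|s|\ge D$. Put $t\doteq s/b_n$, and let $i$ be the largest integer such that $m\doteq\lfloor n2^{-i}\rfloor\ge1$ satisfies $b_m|t|\ge D$. Then $m$ is large and $b_m|t|\le BD$, so $|\hat P_m(t)|\le\frac12$ by locally uniform convergence of $\hat\mu_m$. Also $|s|\le B^{i+1}D$, whence $2^i\ge c|s|^c$. By (\ref{mult}),
\[
|\hat P_{m'+m}(t)|\le\tfrac12|\hat P_{m'}(t)|+C(\log b_n)^{-\kappa}.
\]
Iterating $2^i$ times from $m'=n-2^im$ gives the result.
\end{proof}

The next lemma deals with translations of fixed size. It is in the spirit of \cite{Ber,BdH} and uses the Bernoulli decomposition of Mineka \cite{Min}.

\begin{lemma}\label{shift}
Suppose that $\xi_m$ almost surely has a density, or that the source is $\Z^k$-valued. If $\theta\doteq\E\|\xi_m\wedge(\xi_m*\delta_x)\|_V>0$, then
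\begin{equation}\label{inv}
\|P_n-P_n*\delta_x\|_V\to0.
\end{equation}
For a locally smooth source, (\ref{inv}) holds for every $x\in\R^k$.
\end{lemma}

\begin{proof}
Regard $\xi_m$ as a random element of $L^1(\R^k)$ or $\ell^1(\Z^k)$. Given $\epsilon>0$, martingale convergence provides $w$ such that
\[
\zeta\doteq\E\big[\xi_m\,\big|\,X_t:t\in[-w,0]\cup(m,m+w]\big]
\]
satisfies $\E\|\xi_m-\zeta\|_V\le\epsilon$. Place $M$ blocks of length $m$ in $[1,n]$, with gaps tending to infinity with $n$. Let $\zeta_1,\dots,\zeta_M$ be the corresponding time shifts of $\zeta$, and $R$ the sum of the variables of $[1,n]$ outside the blocks. For large $n$, all the $\zeta_i$ are measurable with respect to the exterior of each block. Conditioning on these exteriors one after another gives
\[
\|P_n-\E[\delta_R*\zeta_1*\cdots*\zeta_M]\|_V\le M\epsilon.
\]

Put $\theta_i\doteq\|\zeta_i\wedge(\zeta_i*\delta_x)\|_V$. Then $\zeta_i$ is a mixture in which a law of the form $\nu*\frac12(\delta_0+\delta_x)$ has weight $\theta_i$. A symmetric binomial law with $N$ trials is within $C(1+N)^{-1/2}$ of its unit translate in variation. Consequently,
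\[
\|P_n-P_n*\delta_x\|_V\le2M\epsilon+C\,\E(1+N)^{-1/2},
\]
where $N$ is a sum of conditionally independent Bernoulli variables with parameters $\theta_i$. Concavity gives $\E N\ge\theta M$, and mixing gives $\limsup_n\Var N\le M$. By Chebyshev's inequality, the upper limit of the right side is at most $2M\epsilon+C_\theta M^{-1/2}$. Let $\epsilon\downarrow0$ and then $M\uparrow\infty$.

For a locally smooth source, $\theta>0$ for all small $x$, by continuity of translation in $L^1$. The vectors satisfying (\ref{inv}) form a group, which is then all of $\R^k$.
\end{proof}

\subsection{Entropy}

We write $\H[\nu]\doteq-\int\nu\log\nu\,dx$ for differential entropy and $\D[\nu\|\nu']\doteq\int\log(d\nu/d\nu')\,d\nu$ for the Kullback-Leibler discriminant. Let $\pi$ be the density proportional to $(1+|x|)^{-k-1}$. If $\nu$ has a density and a finite $p$th moment, then
\[
\H[\nu]=-\D[\nu\|\pi]-\int\log\pi\,d\nu\in[-\infty,\infty).
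\]
Since $\D$ is weakly lower semicontinuous,
\begin{equation}\label{usc}
\nu_n\Rightarrow\nu,\quad\sup_n\int|x|^pd\nu_n<\infty\quad\Longrightarrow\quad\limsup_n\H[\nu_n]\le\H[\nu].
\end{equation}
The limit $\mu$ of a regular source has a bounded density and a finite $p$th moment, so $\H[\mu]$ is finite.

\begin{definition}
A source with a finite moment of some positive order has \emph{finite local entropy} if, for some $m$, $\xi_m$ almost surely has a density and $\E\H[\xi_m]>-\infty$.
\end{definition}

For independent variables $\xi_m=P_m$, and this is Barron's condition that some sum have finite entropy. For $m=1$ it says that $X_0$ has finite differential entropy given all the other variables.

\section{Weak Convergence and Convergence in Variation: The Exponent $1/2$}\label{variation}

We first show that a mixing rate is needed for convergence in variation. We then prove that, when all moments are bounded, any larger exponent than that of the example is enough.

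\begin{theorem}\label{exV}
There is a real centered source with finite local entropy and
\[
\alpha(g)\le\rho(g)=O((\log g)^{-1/2})
\]
such that the laws $\mu_n$ of $S_n/\sqrt n$ converge weakly to $\gamma$ and have bounded moments of every order, but $\limsup_n\|\mu_n-\gamma\|_V>0$.
\end{theorem}

\begin{proof}
We split white noise into components of different time scales. At each scale we introduce a weak correlation between the two ends of a long window, with a sign that depends on the sum across the window.

\emph{Step 1: Construction.} Let $\Lambda\ge2$ be an integer, to be chosen in Step 3. For $q\ge1$ put $J_q\doteq4^q$ and $N_q\doteq\Lambda^{11J_q}$. \emph{Stage} $q$ consists of the \emph{levels} $j$ with $8J_q<j\le10J_q$, and for these we set
\[
m_j\doteq\Lambda^j,\qquad n_j\doteq N_q,\qquad\theta_j\doteq m_j^{-1/2},\qquad\epsilon_j\doteq2^{-q}.
\]
Until the end of the proof we keep only the stages $q\le Q$. All estimates are uniform in $Q$.

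Let $h_j(t)\doteq a(1-|t|/m_j)_+$ and $v_j(t)\doteq h_j(t)-h_j(t-1)$, so that $v_j$ is supported in $(-m_j,m_j]$. On $[-\pi,\pi]$ we have $|\hat v_j(\omega)|\le Ca\min(m_j|\omega|,(m_j|\omega|)^{-1})$. We can therefore fix an absolute constant $a>0$ with $2\sum_j|\hat v_j|^2\le\frac12$. Let $R$ be a centered stationary Gaussian sequence with spectral density $1-2\sum_j|\hat v_j|^2$ relative to $d\omega/2\pi$.

Independently for each level $j$ and site $u\in\Z$, and independently of $R$, mark $u$ with probability $1/m_j$ and draw $U_{j,u}$ uniformly from $[-1,1]$. We refer to all these data as the \emph{marks}.

We define sequences $Y_j$ from the highest level down. Given $X^{>j}\doteq R+\sum_{l>j}Y_l$, put
\[
\Phi_{j,u}\doteq\theta_j\sum_{u+6m_j<t\le u+n_j-6m_j}X_t^{>j},\qquad
\sigma_{j,u}\doteq\sgn(\cos\Phi_{j,u}+U_{j,u}).
\]
Set $c_{j,s}\doteq\epsilon_j\sigma_{j,u}$ if $u$ is the last marked site in $(s-m_j,s]$, and $c_{j,s}\doteq0$ if there is none. Let $\G_j$ be generated by $R$, all the marks, and the variables of levels above $j$. Conditionally on $\G_j$, draw independent pairs $(z_{j,s},z'_{j,s})$, $s\in\Z$, of jointly Gaussian standard normal variables with correlation $c_{j,s}$. Finally, set
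\[
Y_j(t)\doteq\sum_s\big[z_{j,s}v_j(t-s)+z'_{j,s}v_j(t-s-n_j)\big],\qquad X\doteq R+\sum_jY_j.
\]
The sequence $X$ is stationary. If all the $c_{j,s}$ were zero, it would be standard Gaussian white noise.

\emph{Step 2: Linear functionals.} Split a finite sum $L=\sum_t\beta_tX_t$ as $L_R+\sum_jL_j$, according to the terms of $X$. Let $s_j^2$ be the variance that $L_j$ would have with all correlations zero. Then $\Var L_R+\sum_js_j^2=\sum_t\beta_t^2$. Given $\G_j$, the variable $L_j$ is centered Gaussian with variance within $\epsilon_js_j^2$ of $s_j^2$. Integrating out the levels from the lowest up gives $\E e^L\le\exp(\sum_t\beta_t^2)$. In the same way, if $I$ is the set of levels in an interval with right endpoint $j$, then
\begin{equation}\label{tele}
\Big|\E\Big[\exp\Big(\ii\sum_{l\in I}L_l\Big)\Big|\G_j\Big]-\exp\Big(-\frac12\sum_{l\in I}s_l^2\Big)\Big|\le\sum_{l\in I}\epsilon_ls_l^2e^{-s_l^2/4}.
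\end{equation}
For $L=S_n$,
\begin{equation}\label{sj}
s_j^2=2\sum_s\big(h_j(n-s)-h_j(s)\big)^2\le C\min(m_j,n^2/m_j),
\end{equation}
and $s_j^2\asymp m_j$ when $n\ge2m_j$. Thus $S_n/\sqrt n$ has bounded moments of every order, and
\[
|\E e^{\ii\tau S_n/\sqrt n}-e^{-\tau^2/2}|\le C\tau^2\sum_j\epsilon_j\min(m_j/n,n/m_j).
\]
The last sum, even when taken over all stages, tends to zero as $n\uparrow\infty$.

\emph{Step 3: Distance from the normal law.} Fix a large $q\le Q$, and write $J=J_q$, $n=N_q$, $\epsilon=J^{-1/2}$ and $W=S_n$. Let $W_j$ and $W_{>j}$ be the sums of $Y_j$ and $X^{>j}$ over $(0,n]$. We claim that, for a suitable $\Lambda$,
\begin{equation}\label{bias}
\E\cos(\theta_jW)\ge c\epsilon,\qquad 8J<j\le9J.
\end{equation}
In proving this, all constants are independent of $\Lambda$.

For $L=\theta_jW$, (\ref{sj}) gives $s_l^2\asymp\Lambda^{l-j}$ for $l$ in stage $q$, while the $s_l^2$ of all other stages add up to $O(\Lambda^{-J})$. Put $\eta\doteq\epsilon/\Lambda+\Lambda^{-J}$. Apply (\ref{tele}) to the levels below $j$, and then to those above $j$, noting that $\Var L_R\ge\theta_j^2n/2\ge\Lambda^{2J}/2$. We obtain
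\[
\E e^{\ii\theta_jW}=A_j\,\E e^{\ii\theta_j(W_{>j}+W_j)}+O(\eta),\qquad\E e^{\ii\theta_jW_{>j}}=O(\eta),
\]
with a deterministic $A_j\in[c,1]$. The conditional variance of $\theta_jW_j$ given $\G_j$ is $s_j^2-2\theta_j^2\sum_sh_j(s)^2c_{j,s}$. Hence
\begin{equation}\label{expand}
\E\cos(\theta_jW)=A_je^{-s_j^2/2}\theta_j^2\sum_sh_j(s)^2\,\E[c_{j,s}\cos(\theta_jW_{>j})]+O(\eta+\epsilon^2).
\end{equation}

The marks of level $j$ are independent of $X^{>j}$. With probability at least $1-1/e$ there is a marked site in $(s-m_j,s]$. Given that the last one is $u$, the expectation in (\ref{expand}) equals
\[
\tfrac\epsilon2\,\E\cos(\theta_jW_{>j}-\Phi_{j,u})+\tfrac\epsilon2\,\E\cos(\theta_jW_{>j}+\Phi_{j,u}).
\]
The first argument is $\theta_j$ times a sum of $12m_j$ values of $X^{>j}$. By (\ref{tele}), its expected cosine is at least $e^{-6}-12\epsilon$. The second argument is a sum over two windows whose ends lie within $8m_j$ of $0$ and of $n$. For it we again have $s_l^2\asymp\Lambda^{l-j}$ for $l>j$ in stage $q$, a total of $O(\Lambda^{-J})$ from later stages, and $\Var L_R\ge\Lambda^{2J}/2$. Its expected cosine is therefore $O(\eta)$. Since $\theta_j^2\sum_sh_j(s)^2\asymp1$, (\ref{bias}) follows on fixing $\Lambda$ large and then taking $q$ large.

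Let $V_j\doteq\cos(\theta_jW)$ and $T\doteq\sum_{8J<j\le9J}V_j$, so that $\E T\ge c\sqrt J$. Write $\E_l\doteq\E[\,\cdot\,|\G_l]$, with $\G_l$ defined as in Step 1 for every integer $l$. The Lipschitz property of the cosine gives $\|V_j-\E_{j-r}V_j\|_2\le C\Lambda^{-r/2}$ for $r\ge0$. From (\ref{tele}), $|\E_{j+r}V_j|\le C\exp(-c\Lambda^r)+C\epsilon$ for $0\le r\le J$. With $r_0\doteq\sqrt J$,
\[
T=\sum_j\E_{j+r_0}V_j+\sum_{r<r_0}\sum_j(\E_{j+r}-\E_{j+r+1})V_j,
\]
and for each fixed $r$ the terms of the inner sum are orthogonal. Therefore
\[
\|T\|_2\le CJ\epsilon+C\sqrt J(1+r_0\epsilon)\le C\sqrt J.
\]
If $W$ were instead $N(0,n)$, then $T$ would have mean $o(1)$ and second moment $O(J)$. By the Cauchy-Schwarz inequality, the two means differ by at most $C(J\|\mu_n-\gamma\|_V)^{1/2}$. Hence $\|\mu_{N_q}-\gamma\|_V\ge c$.

\emph{Step 4: Mixing.} Fix $q\ge2$. Let $\tilde X$ be the sum of $R$ and the $Y_j$ of stages at least $q$, and put $d\doteq N_{q-1}$ and $\epsilon\doteq2^{-q}$. Note that $d\le m_j$ for all these levels. We claim that the maximal correlation between $\{\tilde X_t\}_{t\le0}$ and $\{\tilde X_t\}_{t>d}$ is at most $4\epsilon$.

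Each variable $z_{j,s}$ or $z'_{j,s}$ of these levels multiplies a translate of $v_j$. Call the variable \emph{left} if this translate is supported in $(-\infty,0]$, \emph{right} if it is supported in $(d,\infty)$, and \emph{central} otherwise. Let $X^\circ$ be $R$ plus the central terms. Let $A$ consist of $\{X_t^\circ\}_{t\le0}$ and the marks $(j,u)$ with $u<2m_j-n_j$. Let $B$ consist of $\{X_t^\circ\}_{t>d}$ and the marks $(j,u)$ with $u>-2m_j$.

A pair with no right member has $s+n_j<2m_j$. The window defining its correlation lies to the left of $-4m_j$. It therefore misses all right terms, and all central terms of level at most $j$. Consequently, $c_{j,s}$ is a function of $A$ and of left variables of higher levels. In the same way, a pair with no left member has $s>-m_j$, and its correlation is a function of $B$ and of right variables of higher levels.

No pair has two central members. Hence the vector $z^\circ$ of central variables is standard Gaussian, and independent of $R$ and the marks. For $t\le0$ and $t'>d$, the covariance of $X_t^\circ$ and $X_{t'}^\circ$ is the one $\tilde X$ would have with all correlations zero. The corresponding spectral density is $1-2\sum|\hat v_j|^2$, the sum running over the stages before $q$, so this covariance vanishes. Thus $A$ and $B$ are independent.

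Let $F$ and $G$ be bounded centered functions of finitely many $\tilde X_t$, with $t\le0$ and $t>d$ respectively, and with $\|F\|_2=\|G\|_2=1$. Only finitely many of the underlying variables are involved. Reveal $R$, the marks and $z^\circ$ first. Then reveal the remaining members of the pairs, one pair at a time, from the highest level down.

At each step, the conditional law of the new left variables depends only on $A$, $z^\circ$ and the earlier left variables. This includes pairs with one left and one right member, whose marginals are standard normal. The martingale generated by $F$ is therefore a function of $A$, $z^\circ$ and the left variables revealed so far. The analogous statement holds for $G$. After the first step, both martingales can move together only at a left-right pair. There Gebelein's inequality \cite{Geb} bounds the conditional correlation of their increments by $\epsilon$. Summing as in the tensorization of maximal correlation \cite{Wit}, we get
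\[
|\E FG-\E f\tilde f|\le\epsilon,
\]
where $f=f(A,z^\circ)$ and $\tilde f=\tilde f(B,z^\circ)$ are the values of the two martingales after the first step.

For fixed $A$, a central variable $z$ enters the law of the left variables only through its partner $\bar z$. The partner has conditional law $N(c_*z,1-c_*^2)$, where $c_*$ is the correlation of the pair. The corresponding scores $c_*(\bar z-c_*z)/(1-c_*^2)$ are martingale differences with variances at most $\frac43\epsilon^2$. Differentiating under the integral and using Bessel's inequality,
\[
|\nabla_{z^\circ}f|^2\le\tfrac43\epsilon^2\,\E[F^2|A,z^\circ].
\]
Given $A$, the vector $z^\circ$ is Gaussian with covariance at most the identity. The Gaussian Poincar\'e inequality yields $\|f-\E[f|A]\|_2\le\frac32\epsilon$, and likewise $\|\tilde f-\E[\tilde f|B]\|_2\le\frac32\epsilon$. The variables $\E[f|A]$ and $\E[\tilde f|B]$ are independent and centered. Hence $|\E f\tilde f|\le3\epsilon$, which proves the claim.

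Now let $g>N_1^2$, and choose $q$ with $N_{q-1}^2<g\le N_q^2$. Generate the pairs of the stages before $q$ from fresh independent normal variables attached to the sites. Each $Y_j(t)$ uses $X^{>j}$, marks and fresh variables only within distance $2n_j$ of $t$. Hence $X_t$ is a function of $\tilde X$ and of noise that is independent across sites and independent of $\tilde X$, both taken within distance $20J_{q-1}N_{q-1}<g/4$ of $t$. Averaging out this noise, and noting that $g/2\ge d$, we obtain
\[
\rho(g)\le4\cdot2^{-q}\le C(\log g)^{-1/2}.
\]

\emph{Step 5: Local entropy.} The conditional entropy of $X_0$ given the other $X_t$ is at least that of $R_0$ given the other $R_t$, the marks and all the pairs. Given the other $R_t$ alone, $R_0$ is Gaussian with variance at least $\frac12$. It remains to bound the additional information carried by the pairs.

Given the higher levels, the pairs of level $j$ depend on $R_0$ only through the signs $\sigma_{j,u}$ at marked sites whose window contains $0$. At most $n_j$ sites have such a window. For each of them, the probability that it is marked and that its sign changes when $R_0$ is replaced by $0$ is at most $m_j^{-1}\theta_j\E|R_0|/2\le m_j^{-3/2}$. By the chain rule, the information is at most
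\[
\sum_jn_jh_{\rm b}(m_j^{-3/2})\le C\sum_qJ_q^2\Lambda^{-J_q}<\infty,
\]
where $h_{\rm b}$ is the binary entropy function. Since $\E X_0^2$ is bounded, it follows that $\E\D[\xi_1\|\gamma]\le C$.

Finally, let $Q\uparrow\infty$ along a subsequence for which the laws of $X$ converge weakly. The limit is stationary. The bounds on moments, characteristic functions, $\E T$, $\E T^2$ and $\rho(g)$ all pass to the limit. So does the bound on $\E\D[\xi_1\|\gamma]$, by lower semicontinuity, since this is the discriminant between the law of $X$ and the law obtained by replacing $X_0$ with an independent normal variable. The limiting source has all the stated properties.
\end{proof}

We turn to the positive result. Fix real Schwartz functions $K$ and $\chi$ on $\R^k$ such that
\begin{itemize}
\item $\hat K=1$ on $\{|t|\le\frac12\}$, and $\hat K$ is supported in $\{|t|\le1\}$;
\item $\hat\chi=1$ on $\{\frac14\le|t|\le1\}$, and $\hat\chi$ is supported in $\{\frac18\le|t|\le2\}$.
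\end{itemize}
Put $K_j(x)\doteq2^{-jk}K(2^{-j}x)$, and define $\chi_j$ likewise. Let $\psi_j\doteq K_j-K_{j+1}$ and $\psi\doteq\psi_0$. By Poisson summation, every Schwartz function $F$ with spectrum in $\{\frac14\le|t|\le1\}$ satisfies
\begin{equation}\label{sample}
F=\sum_{u\in\Z^k}F(u)\chi(\cdot-u),\qquad\sum_{u\in\Z^k}|F(u)|^2=\|F\|_{L^2}^2.
\end{equation}
The second identity extends to all $L^2$ functions with this spectrum.

The next lemma expresses all the pieces $P_n*\psi_j$ through one common past. It allows an additional smoothing $\lambda$, which is needed only in Section \ref{discrete}.

\begin{lemma}\label{rep}
Let the source be $(\kappa,p)$-regular and fix $\delta>0$. Let $U$ be a bounded random vector with law $\lambda$, independent of the source, and put $W\doteq S(-n,0]+U$. For each $j\ge1$ with $2^j\le b_n$, there are random variables $d_{j,u}$, $u\in\Z^k$, and a number $y_j$ with $\min(j^\delta,b_n2^{-j})\le y_j\le Cj^\delta$, such that
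\begin{align}
(P_n*\lambda*\psi_j)(x)&=\sum_u\E\big[d_{j,u}\chi_j(x-W-2^ju)\big],\label{r1}\\
\E\sum_{|u|>M}|d_{j,u}|&\le C(y_j/M)^p,\qquad M>0.\label{r2}
\end{align}
Moreover, for every set $\J\subseteq[J,2J)$ of such indices,
\begin{equation}\label{r3}
\E\Big(\sum_{j\in\J}\sum_ud_{j,u}^2\Big)^{1/2}\le C|\J|^{1/2}\Big(J^{-\kappa}+\max_{j\in\J}\exp(-cy_j^c)\Big).
\end{equation}
The constants do not depend on $n$.
\end{lemma}

\begin{proof}
Let $m=m(j)$ be the least $m\le n$ with $b_m\ge2^jj^\delta$, or $m=n$ if there is none. Put $y_j\doteq b_m2^{-j}$. The bounds on $y_j$ follow from the boundedness of $b_{m+1}/b_m$. Define
\[
Y\doteq2^{-j}\big(S(0,m]-S(-n,m-n]\big),\qquad d_{j,u}\doteq\E[\psi(u-Y)|\F_0].
\]
Then $W+2^jY=S(m-n,m]+U$, and by stationarity this has law $P_n*\lambda$. Apply (\ref{sample}) to $\psi(\cdot-Y)$ and condition on $\F_0$ and $U$ to obtain (\ref{r1}).

The two sums in $Y$ have the same law, so $\E|Y|^p\le Cy_j^p$. Also $y_j\ge1$ and $\sum_u|u|^p|\psi(u-Y)|\le C(1+|Y|^p)$. This gives (\ref{r2}).

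Let $G_j(x)\doteq\psi(\cdot-2^{-j}x)\in L^2(\R^k)$. Since $S(-n,m-n]$ is $\F_0$-measurable, the second identity in (\ref{sample}) and translation invariance of the norm give
\[
\sum_ud_{j,u}^2=\big\|\E[G_j(S_{m(j)})|\F_0]\big\|_{L^2}^2.
\]
The maps $G_j$ are bounded by $C$ and have Lipschitz constants at most $C2^{-J}$. By Lemma \ref{hilbert}, the conditional expectations may be replaced by expectations at a cost $C|\J|^{1/2}J^{-\kappa}$. By Plancherel's theorem and Lemma \ref{fourier},
\[
\|\E G_j(S_m)\|_{L^2}\le C\sup_{1/4\le|t|\le1}|\hat\mu_m(y_jt)|\le C\exp(-cy_j^c)+Cj^{-\kappa}.
\]
Here $y_j\le\sqrt{b_m}$ except for finitely many $j$, which are absorbed in the constant. This proves (\ref{r3}).
\end{proof}

We use the Hilbert-space-valued Calder\'on-Zygmund theorem \cite[Chapter II]{Ste} in the following form. Let $\mathbf k=(k_j)$ be a finite vector of Schwartz functions on $\R^k$, and let $|\cdot|$ denote the Euclidean norm. Suppose that
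\[
\sup_t|\hat{\mathbf k}(t)|\le A,\qquad\sup_y\int_{|x|\ge2|y|}|\mathbf k(x-y)-\mathbf k(x)|\,dx\le A.
\]
Then, for a vector measure $(\nu_j)$ of Euclidean total variation $D$, the set $\{|\sum_jk_j*\nu_j|>\tau\}$ has Lebesgue measure at most $CAD/\tau$, where $C$ depends only on the dimension. (Measures reduce to $L^1$ functions by mollification.) Integrating over $\tau$ gives, for $0<r<1$ and every set $E$ of finite measure $|E|$,
\begin{equation}\label{CZ}
\int_E\Big|\sum_jk_j*\nu_j\Big|^rdx\le C_r|E|^{1-r}(AD)^r.
\end{equation}

\begin{theorem}\label{thmV}
Let the source be locally smooth and $(\kappa,p)$-regular, with $\kappa>\frac12+\frac k{2p}$. Then $\|\mu_n-\mu\|_V\to0$ as $n\uparrow\infty$.
\end{theorem}

\begin{proof}
With $U$ and $\lambda$ as in Lemma \ref{rep}, put $Q_n\doteq P_n*\lambda$. We prove the following statement, which does not use local smoothness.
\begin{quote}
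$(*)$ If $Q_n$ has a density for large $n$, and $\|Q_n-Q_n*\delta_x\|_V\to0$ for every $x\in\R^k$, then the law of $Z_n+U/b_n$ converges to $\mu$ in variation.
\end{quote}
The theorem is the case $U=0$, in view of Lemma \ref{shift}.

Fix a small $\delta>0$ and $r<1$ close to one. Let $N$ be the largest integer with $2^NN^\delta\le b_n$, so that $y_j\asymp j^\delta$ for $j\le N$. For $\J\subseteq[J,2J)\cap[1,N]$, split the sum (\ref{r1}) at $M\doteq J^{1/p+2\delta}$:
\[
\sum_{j\in\J}Q_n*\psi_j=\sum_{|u|\le M}F_u+F_\infty,\qquad F_u\doteq\sum_{j\in\J}\chi_j(\cdot-2^ju)*\nu_{j,u},
\]
where $\nu_{j,u}(\cdot)\doteq\E[d_{j,u};W\in\cdot\,]$. By (\ref{r2}), $\|F_\infty\|_V\le CJ^{-p\delta}$.

The vector measure $(\nu_{j,u})_j$ has total variation at most $D_u\doteq\E(\sum_jd_{j,u}^2)^{1/2}$. By the Cauchy-Schwarz inequality and (\ref{r3}),
\[
\sum_{|u|\le M}D_u\le CM^{k/2}J^{1/2-\kappa}.
\]
The kernel $k_j=\chi_j(\cdot-2^ju)$ satisfies the hypotheses of (\ref{CZ}) with $A=C\log(2+|u|)$. Indeed, $\sum_j|\hat\chi(2^jt)|^2\le C$. Also, smoothness, integrability and the first moment of $\chi$ give the three bounds in
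\[
\int_{|x|\ge2|y|}|k_j(x-y)-k_j(x)|\,dx\le C\min\Big(\frac{|y|}{2^j},\,1,\,\frac{2^j(1+|u|)}{|y|}\Big),
\]
and these sum over $j$ to at most $C\log(2+|u|)$. Now apply (\ref{CZ}), subadditivity of $|\cdot|^r$ and H\"older's inequality:
\[
\int_E\Big|\sum_{j\in\J}Q_n*\psi_j\Big|^rdx\le C|E|^{1-r}\Big[M^{k(1-r)}\big(M^{k/2}J^{1/2-\kappa}\log(2+M)\big)^r+J^{-p\delta r}\Big].
\]
At $\delta=0$ and $r=1$, the power of $J$ in the first term is $\frac12+\frac k{2p}-\kappa<0$. We can thus fix $\delta$ and $r$, with $k\delta<\kappa$, so that the bracket is $O(J^{-c})$. Summing over $J=j_0,2j_0,4j_0,\dots$ yields
\begin{equation}\label{middle}
\int_E|Q_n*K_{j_0}-Q_n*K_N|^rdx\le C|E|^{1-r}j_0^{-c},\qquad1\le j_0\le N.
\end{equation}

Write $F^\sharp(z)\doteq b_n^kF(a_n+b_nz)$. The estimate (\ref{middle}) is invariant under this rescaling. The Fourier transform of $(Q_n*K_N)^\sharp$ is $\hat\mu_n(s)\hat\lambda(s/b_n)\hat K(2^Ns/b_n)$. It converges pointwise to $\hat\mu$ and vanishes for $|s|>C(\log b_n)^\delta$. Since $k\delta<\kappa$, Lemma \ref{fourier} shows that it converges in $L^1$. Hence $(Q_n*K_N)^\sharp\to\mu$ uniformly. For fixed $j_0$, dominated convergence gives
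\[
\|Q_n-Q_n*K_{j_0}\|_V\le\int\|Q_n-Q_n*\delta_x\|_V|K_{j_0}(x)|\,dx\to0.
\]
Together with (\ref{middle}), these facts imply $\limsup_n\int_E|Q_n^\sharp-\mu|^r\le C|E|^{1-r}j_0^{-c}$ for every $j_0$. So the probability densities $Q_n^\sharp$ converge to $\mu$ locally in measure, and Scheff\'e's lemma proves $(*)$.
\end{proof}

\begin{remark}
The source in Theorem \ref{exV} satisfies the mixing rate in terms of $\rho(g)$. Replacing strong mixing by maximal correlation mixing would therefore not lower the exponent $\frac12$.
\end{remark}

\section{Convergence of Differential Entropy and of the Kullback-Leibler Discriminant: The Exponent $1$}\label{entropy}

Entropy is more sensitive than variation, since an event of probability about $1/\log n$ can change it by a constant.

\begin{theorem}\label{exH}
There is a real centered source with finite local entropy and $\alpha(g)=O(1/\log g)$ such that, for some $\sigma>0$, the laws $\mu_n$ of $S_n/(\sigma\sqrt n)$ have bounded moments of every order and converge to $\gamma$ in variation, but
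\[
\limsup_n\D[\mu_n\|\gamma]>0,\qquad\liminf_n\H[\mu_n]<\H[\gamma].
\]
\end{theorem}

\begin{proof}
Let $G$ be a centered stationary Gaussian sequence with spectral density $|\omega/\pi|^{1/2}$. The variance $v(l)$ of a sum of $l$ consecutive terms satisfies $0<v(l)\le\min(l,C\sqrt l)$. The reciprocal of the spectral density is integrable, so by Kolmogorov's interpolation formula $G_0$ has positive variance given all the other terms.

Put $l_j\doteq2^{2^j}$. Independently for $j\ge1$ and $s\in\Z$, select the interval $(s,s+l_j]$ with probability $2^{-j}/l_j$. Select all singletons as well. Almost surely, each site lies in finitely many selected intervals. Assign it to the longest of them, taking the leftmost in a tie. The sites assigned to any one interval form an interval, possibly empty, which we call a piece. Give each selected interval $I$ an independent copy $G^I$ of $G$, and set $X_t\doteq G^I_t$ when $t$ is assigned to $I$.

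This source is stationary. Conditioning further on the intervals shows that it has finite local entropy, with $m=1$.

Recompute $\{X_t\}_{t>g}$ using only the intervals contained in $(0,\infty)$. The result is independent of $\F_0$. It agrees with the original unless a selected interval contains both $0$ and $g+1$. Therefore
\[
\alpha(g)\le C\sum_{j:\,l_j>g}2^{-j}\le C/\log g.
\]

Given the intervals, $S_n$ is centered Gaussian with variance $V_n\le n$. Let $L_t$ be the length of the piece containing $t$. Then $V_n$ differs from $\sum_{t=1}^nv(L_t)/L_t$ by at most $L_1+L_n$. By the ergodic theorem, $V_n/n\to\sigma^2\doteq\E[v(L_0)/L_0]>0$ in probability. Hence $\mu_n\Rightarrow\gamma$ and all moments converge. Theorem \ref{thmV}, with $\kappa=1$ and $p=2$, gives convergence in variation.

Take $n=l_j/2$ with $j$ large. With probability at least $2^{-j}/3$, an interval of length $l_j$ covers $[1,n]$ and no other interval of length at least $l_j$ meets $[1,n]$. On this event $V_n\le C\sqrt n$. Thus $A_n\doteq[-n^{-1/8},n^{-1/8}]$ satisfies $\mu_n(A_n)\ge c/\log n$, while $\gamma(A_n)\le n^{-1/8}$ and $\mu_n(A_n)\to0$. By the data processing inequality,
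\[
\D[\mu_n\|\gamma]\ge\mu_n(A_n)\log\frac1{\gamma(A_n)}-h_{\rm b}(\mu_n(A_n))\ge c
\]
for large $j$. Since second moments converge, $\H[\gamma]-\H[\mu_n]=\D[\mu_n\|\gamma]+o(1)$, and the last assertion follows.
\end{proof}

Let $\lambda_j$ be the uniform law on $[0,2^j)^k$. The following lemma shows that, above the critical rate, little entropy is lost beyond a large fixed scale. It needs no smoothness.

\begin{lemma}\label{coarse}
Let the source be $(\kappa,p)$-regular, with $\kappa>1+\frac k{2p}$. Then, for all $j_0\ge1$,
\[
\liminf_n\big(\H[P_n*\lambda_{j_0}]-k\log b_n\big)\ge\H[\mu]-Cj_0^{-c}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{rep} with $U=0$ and $\J=\{j\}$, and put $e_j\doteq j^{-\kappa}+\exp(-cy_j^c)$. Splitting (\ref{r1}) at $M\doteq y_je_j^{-2/(2p+k)}$, which is bounded away from zero, gives
\[
\|P_n*\psi_j\|_V\le CM^{k/2}e_j+C(y_j/M)^p\le Cy_j^{k/2}e_j^{2p/(2p+k)}.
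\]
By hypothesis $2p\kappa/(2p+k)>1$. Taking $\delta$ small and using both bounds on $y_j$, we obtain
\begin{equation}\label{band}
\|P_n*\psi_j\|_V\le Cj^{-1-c}+C2^j/b_n,\qquad1\le j\le L\doteq\lfloor\log_2b_n\rfloor.
\end{equation}

For $z\in\{0,1\}^k$, let $w_j\doteq\lambda_j*(\delta_{2^jz}-\delta_0)$. This is a dilate of a fixed compactly supported function of bounded variation and integral zero. Hence
\[
\|w_j*\chi_i\|_V\le C2^{-|i-j|},\qquad\|w_j-w_j*K_1\|_V\le C2^{-j},\qquad\|w_j*K_L\|_V\le C2^{j-L}.
\]
Convolve $P_n*w_j$ with the identity $\delta_0=(\delta_0-K_1)+\sum_{i=1}^{L-1}\psi_i*\chi_i+K_L$. Using (\ref{band}), we find
\begin{equation}\label{wj}
\|P_n*w_j\|_V\le Cj^{-1-c}+C(2^j/b_n)^{1/2},\qquad1\le j\le L.
\end{equation}

The density $\bar f\doteq P_n*\lambda_{j+1}$ is the average of the $2^k$ translates $f_z\doteq P_n*\lambda_j*\delta_{2^jz}$. Since $f_z\le2^k\bar f$,
\[
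\D[f_z\|\bar f]\le\int\frac{f_z}{\bar f}(f_z-\bar f)\,dx\le2^k\|f_z-\bar f\|_V.
\]
Averaging over $z$ shows that, for all $j\ge0$,
\begin{equation}\label{incr}
0\le\H[P_n*\lambda_{j+1}]-\H[P_n*\lambda_j]\le C\max_z\|P_n*w_j\|_V.
\end{equation}
Fix $\tau\in(0,1)$ and put $j_1\doteq\lfloor\log_2(\tau b_n)\rfloor$. For large $n$, (\ref{wj}) and (\ref{incr}) give
\[
\H[P_n*\lambda_{j_1}]-\H[P_n*\lambda_{j_0}]\le Cj_0^{-c}+C\sqrt\tau.
\]

Now $\H[P_n*\lambda_{j_1}]-k\log b_n$ is the entropy of the convolution $g_n$ of $\mu_n$ with the uniform law on a cube of side $\tau_n\in(\tau/2,\tau]$. These densities are bounded by $B\doteq(2/\tau)^k$. Along any subsequence on which $\tau_n$ converges, they converge pointwise to a convolution of $\mu$ with a uniform law, whose entropy is at least $\H[\mu]$. Fatou's lemma applied to $g_n\log(B/g_n)\ge0$ gives $\liminf_n\H[g_n]\ge\H[\mu]$. Letting $\tau\downarrow0$ completes the proof.
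\end{proof}

\begin{theorem}\label{thmH}
Let the source have finite local entropy and be $(\kappa,p)$-regular, with $\kappa>1+\frac k{2p}$. Then $\H[\mu_n]\to\H[\mu]$ as $n\uparrow\infty$. If in addition $\mu$ is normal and $\E|Z_n|^2\to\int|x|^2d\mu$, then $\D[\mu_n\|\mu]\to0$.
\end{theorem}

\begin{proof}
We have $\H[\mu_n]=\H[P_n]-k\log b_n$. By (\ref{usc}) and Lemma \ref{coarse}, it suffices to prove $\H[P_n*\lambda]-\H[P_n]\to0$ for each fixed $\lambda=\lambda_{j_0}$.

For a density $\nu$ with finite entropy and a finite $p$th moment,
\begin{equation}\label{mi}
\H[\nu*\lambda]-\H[\nu]=\int\D[\nu*\delta_x\|\nu*\lambda]\,\lambda(dx).
\end{equation}
This applies to $P_n$ for $n\ge m$, since $\H[P_n]\ge\E\H[\xi_m]>-\infty$ by concavity. For $A\ge1$ define
\[
\Gamma_A(\nu)\doteq\iint\nu(y-x)\log^+\frac{\nu(y-x)}{A\,(\nu*\lambda)(y)}\,dy\,\lambda(dx).
\]
The elementary inequality $r\log r-r+1\le A^2|r-1|+2r\log^+(r/A)$ and (\ref{mi}) give
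\[
0\le\H[P_n*\lambda]-\H[P_n]\le A^2\int\|P_n*\delta_x-P_n*\lambda\|_V\,\lambda(dx)+2\Gamma_A(P_n).
\]
The integral tends to zero by Lemma \ref{shift}.

The function $(a,b)\mapsto a\log^+(a/(Ab))$ is jointly convex, so $\Gamma_A$ is convex. It is also translation invariant. As $P_n$ is a mixture of translates of $\xi_m$, we get $\Gamma_A(P_n)\le\E\Gamma_A(\xi_m)$. Moreover,
\[
\E\Gamma_1(\xi_m)\le\E\H[\xi_m*\lambda]-\E\H[\xi_m]+1<\infty.
\]
By dominated convergence, $\E\Gamma_A(\xi_m)\to0$ as $A\uparrow\infty$. This proves the first assertion.

Under the additional hypotheses $|Z_n|^2$ is uniformly integrable, and so
\[
\D[\mu_n\|\mu]=-\H[\mu_n]-\int\log\mu\,d\mu_n\to0.\qedhere
\]
\end{proof}

We record two consequences. The first identifies the critical rates.

\begin{corollary}
Fix $\kappa>0$. Consider the real sources with finite local entropy that are $(\kappa,p)$-regular for every $p>0$, with the same norming constants.
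\begin{enumerate}
\item All of them satisfy $\|\mu_n-\mu\|_V\to0$ if and only if $\kappa>\frac12$.
\item All of them satisfy $\H[\mu_n]\to\H[\mu]$ if and only if $\kappa>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems \ref{thmV} and \ref{thmH} with $p$ large. Necessity follows from Theorems \ref{exV} and \ref{exH}.
\end{proof}

\begin{corollary}\label{clt}
Let a real centered source have finite variance and finite local entropy. Suppose that $\sigma_n^2\doteq\Var S_n\to\infty$, and that the laws $\mu_n$ of $S_n/\sigma_n$ converge weakly to $\gamma$. If $\alpha(g)=O((\log g)^{-\kappa})$ for some $\kappa>\frac54$, then $\D[\mu_n\|\gamma]\to0$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thmH} with $k=1$ and $p=2$.
\end{proof}

\begin{remark}
Suppose that a real centered source satisfies $\E|X_0|^{2+\delta}<\infty$ and $\sum_g\alpha(g)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$, and that $\lim\sigma_n^2/n>0$. Then Ibragimov's theorem \cite{Ibr} gives $\mu_n\Rightarrow\gamma$, and $\alpha(g)=O(1/g)$ by monotonicity. These are the first two hypotheses of \cite[Theorem 1.5]{Joh}. Corollary \ref{clt} shows that the third, the uniform bound on Fisher informations, can be replaced by finite local entropy.
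\end{remark}

\section{Discrete Alphabet Sources}\label{discrete}

In this section the source takes values in $\Z^k$, and $H(S_n)$ denotes the Shannon entropy of $S_n$. Smoothness is replaced by a condition that excludes sublattices.

\begin{definition}
The source is \emph{locally aperiodic} if, for some $m$, the group $\Z^k$ is generated by those $x$ that, with positive probability, are a difference of two atoms of $\xi_m$.
\end{definition}

For independent variables this is the usual condition of maximal span one. It also holds whenever, with positive probability, the conditional support of $X_0$ given the other variables contains a fixed point $y$ and its neighbors $y+e_1,\dots,y+e_k$.

\begin{theorem}
Let the source be $\Z^k$-valued, locally aperiodic and $(\kappa,p)$-regular.
\begin{enumerate}
\item If $\kappa>\frac12+\frac k{2p}$, then
\[
\sum_{x\in\Z^k}\Big|\Pr(S_n=x)-\mu\Big(\frac{x-a_n+[0,1)^k}{b_n}\Big)\Big|\to0.
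\]
\item If $\kappa>1+\frac k{2p}$, then $H(S_n)-k\log b_n\to\H[\mu]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{shift} and the group property, (\ref{inv}) holds for every $x\in\Z^k$. Put $Q_n\doteq P_n*\lambda_0$. Its density equals $\Pr(S_n=z)$ on $z+[0,1)^k$. For $x\in\R^k$, it follows that
\[
\|Q_n-Q_n*\delta_x\|_V\le\max\big\{\|P_n-P_n*\delta_z\|_V:z\in\Z^k,\ |z-x|_\infty\le1\big\}\to0.
\]
Statement $(*)$ in the proof of Theorem \ref{thmV} applies with $\lambda=\lambda_0$. Integrating over the unit cubes gives (i).

For (ii), note that $H(S_n)=\H[P_n*\lambda_0]$. The upper bound follows from (\ref{usc}). For each fixed $j$, the right side of (\ref{incr}) tends to zero by (\ref{inv}). Hence $\H[P_n*\lambda_{j_0}]-H(S_n)\to0$ for every $j_0$, and Lemma \ref{coarse} gives the lower bound.
\end{proof}

\section{Conclusion}\label{conclusion}

For stationary sources whose normalized sums have a nondegenerate weak limit and bounded $p$th moments, a condition on a single block and a logarithmic rate of strong mixing give convergence in variation and convergence of entropy. This holds in every dimension, for normal and nonnormal limits, and for both continuous and lattice alphabets. When moments of all orders are bounded, the critical rates for real sources with finite local entropy are $(\log n)^{-1/2}$ and $(\log n)^{-1}$, and each conclusion can fail at its critical rate.

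Two questions are not settled here. For a fixed $p$, we do not know whether the term $k/(2p)$ is needed. For instance, for real sources under the central limit theorem with only a finite variance, our results place the two critical exponents in $[\frac12,\frac34]$ and $[1,\frac54]$. Also, both counterexamples have continuous alphabets, so optimality of the exponents for lattice sources is not established.

\begin{thebibliography}{99}

\bibitem{PP} F.~J. Piera and P.~Parada, ``On convergence properties of Shannon entropy,'' \emph{Probl. Inf. Transm.}, vol.~45, pp.~75--94, 2009.

\bibitem{GH} M.~Godavarti and A.~O. Hero, ``Convergence of differential entropies,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp.~171--176, 2004.

\bibitem{God} M.~Godavarti, ``Convergence of differential entropies -- II,'' arXiv:2602.13493, 2026.

\bibitem{Pro} Yu.~V. Prokhorov, ``A local theorem for densities,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~83, pp.~797--800, 1952.

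\bibitem{Bar} A.~R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol.~14, pp.~336--342, 1986.

\bibitem{Lin} Yu.~V. Linnik, ``An information-theoretic proof of the central limit theorem with Lindeberg conditions,'' \emph{Theory Probab. Appl.}, vol.~4, pp.~288--299, 1959.

\bibitem{BCG} S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, ``Convergence to stable laws in relative entropy,'' \emph{J. Theoret. Probab.}, vol.~26, pp.~803--818, 2013.

\bibitem{GK} L.~Gavalakis and I.~Kontoyiannis, ``Entropy and the discrete central limit theorem,'' \emph{Stochastic Process. Appl.}, vol.~170, art.~104294, 2024.

\bibitem{YYYW} T.~Ye, L.-Q. Yao, S.~Yuan, and G.~Wang, ``A finite-entropy criterion for the entropic conditional central limit theorem,'' arXiv:2608.30579, 2026.

\bibitem{CS} E.~A. Carlen and A.~Soffer, ``Entropy production by block variable summation and central limit theorems,'' \emph{Comm. Math. Phys.}, vol.~140, pp.~339--371, 1991.

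\bibitem{Tak} S.~Takano, ``Entropy and a limit theorem for some dependent variables,'' in \emph{Prague Stochastics '98}, vol.~2, 1998, pp.~549--552.

\bibitem{Joh} O.~Johnson, ``Information inequalities and a dependent central limit theorem,'' \emph{Markov Process. Related Fields}, vol.~7, pp.~627--645, 2001; arXiv:0810.0593.

\bibitem{ADSZ} J.~Aaronson, M.~Denker, O.~Sarig, and R.~Zweim\"uller, ``Aperiodicity of cocycles and conditional local limit theorems,'' \emph{Stoch. Dyn.}, vol.~4, pp.~31--62, 2004.

\bibitem{Ber} H.~C.~P. Berbee, \emph{Random Walks with Stationary Increments and Renewal Theory}, Mathematical Centre Tracts 112. Amsterdam: Mathematisch Centrum, 1979.

\bibitem{BdH} H.~C.~P. Berbee and W.~Th.~F. den Hollander, ``Tail triviality for sums of stationary random variables,'' \emph{Ann. Probab.}, vol.~17, pp.~1635--1645, 1989.

\bibitem{Zyg} A.~Zygmund, \emph{Trigonometric Series}, 2nd ed. Cambridge University Press, 1959.

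\bibitem{DP} H.~Dehling and W.~Philipp, ``Almost sure invariance principles for weakly dependent vector-valued random variables,'' \emph{Ann. Probab.}, vol.~10, pp.~689--701, 1982.

\bibitem{IL} I.~A. Ibragimov and Yu.~V. Linnik, \emph{Independent and Stationary Sequences of Random Variables}. Groningen: Wolters-Noordhoff, 1971.

\bibitem{Min} J.~Mineka, ``A criterion for tail events for sums of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~25, pp.~163--170, 1973.

\bibitem{Geb} H.~Gebelein, ``Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung,'' \emph{Z. Angew. Math. Mech.}, vol.~21, pp.~364--379, 1941.

\bibitem{Wit} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, pp.~100--113, 1975.

\bibitem{Ste} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

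\bibitem{Ibr} I.~A. Ibragimov, ``Some limit theorems for stationary processes,'' \emph{Theory Probab. Appl.}, vol.~7, pp.~349--382, 1962.

\end{thebibliography}

\end{document}
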